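# TWO-SIDED REGULARIZATION BY ERASEMENT

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct, in every Euclidean space $\mathbf R^n$, a regularization process which turns an arbitrary set into a nearby set along whose boundary a ball rolls on both sides. The radius of this ball depends only on the scale and on $n$. The process preserves inclusions, commutes with isometries, is local, keeps the parts which are smooth enough, and coincides with an erasement on closed convex sets. The construction extends to complete Riemannian manifolds of bounded sectional curvature. In an infinite dimensional normed space, no two-sided regularization with bounded error commutes with translations.

## 1. Introduction

Each of the usual ways of smoothing a set has its price. One may regularize the distance function and take a sublevel set, but the level must be regular and so has to be chosen anew for each set. One may enlarge the set and then shrink it, as in the geometric version [4] of the Lasry–Lions method [16]. With fixed radii, smoothness then requires an assumption on the set (see [7], [11]). One may also minimize a perimeter with a fidelity term [6]. This process preserves inclusions and commutes with isometries, but it is not local, and its regularity theory stops at dimension seven [1], [5].

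Martínez-Legaz and Penot [17] studied *erasement*, which replaces a closed set by the closure of the union of the balls of radius $\varepsilon$ it contains. This operation preserves inclusions, commutes with isometries and keeps smooth parts. It smooths convex bodies, but it does nothing to reentrant corners. Their paper ends by suggesting a double approximation, of the set and of its complement.

The obvious candidate fails already in the plane. Take the two unit discs centered at $(\pm\sqrt{1+2b},0)$ and apply the erasement of radius $b$ to their complement. The discs become joined by a neck which is pinched at the origin. In fact, as two discs approach each other, a process with uniformly smooth values must make a thick neck appear all at once. The difficulty is to organize such jumps, for all sets simultaneously, without violating inclusions or symmetries.

We show that this can be done in every finite dimension. Theorem 2.3 provides an explicit local operator on the subsets of $\mathbf R^n$ which is increasing, commutes with isometries, keeps smooth parts, and always yields a $C^{1,1}$ boundary with a uniform rolling radius. We know of no earlier process which is increasing, commutes with translations and smooths every set with bounded error in all dimensions. The closest result for a single set is the chopping theorem of Cheeger and Gromov [9]. It provides a smooth neighborhood with bounded curvature which shares the symmetries of the set, but no comparison between the neighborhoods of different sets.

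The construction occupies section 2. Section 3 applies it to functions. Section 4 derives an idempotent version and some convergence results. In section 5 we treat complete manifolds of bounded sectional curvature, and we prove that finite dimension is necessary. The rolling radius we obtain decreases very fast with $n$; it has to tend to zero, but we do not determine the best rate.

The idea may be pictured as the repair of a thin sheet. If erasers may be centered beside the sheet, they bite into the patch over a hole and leave it arbitrarily thin. If they must be centered in the sheet, the hole is either patched or left wide open. Defects can then survive only along a sheet of smaller dimension, which is treated next with smaller erasers. After $n$ rounds nothing is left to repair.

## 2. Regularization of sets

Unless otherwise stated, $X:=\mathbf R^n$ has its Euclidean norm. We write $B(x,s)$ and $U(x,s)$ for closed and open balls, $B$ for the closed unit ball, $\operatorname{co}$ for the convex hull and $d_F=d(\cdot,F)$ for the distance to $F$, with $d_\emptyset=+\infty$. A *$k$-plane* is an affine subspace of dimension $k$. As in [17],
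$$E\boxminus F:=\{x:x+F\subset E\},\qquad E_\varepsilon:=\operatorname{cl}((E\boxminus\varepsilon B)+\varepsilon B),$$
and a set is *$\varepsilon$-regular* if it is the closure of a union of balls of radius $\varepsilon$.

DEFINITION 2.1. A subset $M$ of a normed space $X$ is *doubly $c$-regular* if both $M$ and $\operatorname{cl}(X\setminus M)$ are $c$-regular.

LEMMA 2.2. *A closed subset $M$ of $\mathbf R^n$ is doubly $c$-regular if and only if for each boundary point $x$ there is a unit vector $\nu$ such that*
$$B(x-c\nu,c)\subset M,\qquad U(x+c\nu,c)\cap M=\emptyset .$$
*In that case $M$ is a union of closed balls, and $X\setminus M$ a union of open balls, of radius $c$.*

PROOF. Let $M$ be doubly $c$-regular. By compactness, a boundary point $x$ lies in a closed $c$-ball contained in $M$ and in one contained in $\operatorname{cl}(X\setminus M)$. The interior of the latter misses $M=\operatorname{cl}(\operatorname{int}M)$. Hence the two balls are tangent at $x$.

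Conversely, let $y$ be at distance $t>0$ from the boundary. If $t\ge c$, then $U(y,c)$ lies on the same side as $y$. If $t<c$, let $x$ be a nearest boundary point. The ball $U(y,t)$ misses the tangent ball at $x$ on the opposite side. So $y=x\pm t\nu$, and $y$ lies in the open tangent ball on its own side.

It is well known that the boundary of such a set is a $C^{1,1}$ hypersurface whose unit normal is $c^{-1}$-Lipschitzian [21].

THEOREM 2.3. *For every $n\geq1$ there exist $c_n\in(0,1)$ and operators $T_\varepsilon$ $(\varepsilon>0)$, defined on all subsets of $\mathbf R^n$, with the following properties.*

- (a) *$T_\varepsilon E$ is doubly $c_n\varepsilon$-regular.*
- (b) *If $E\subset F$, then $T_\varepsilon E\subset T_\varepsilon F$.*
- (c) *$T_{\lambda\varepsilon}(gE)=g(T_\varepsilon E)$ for every similarity $g$ of ratio $\lambda$.*
- (d) *Whether $x\in T_\varepsilon E$ depends only on $E\cap B(x,\varepsilon)$.*
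- (e) *If $U(p,\varepsilon)\subset E$, then $B(p,\varepsilon)\subset T_\varepsilon E$. If $U(p,\varepsilon)$ misses $E$, then it misses $T_\varepsilon E$.*
- (f) *If $E$ is closed and convex, then $T_\varepsilon E$ is the erasement $E_{2c_n\varepsilon}$.*

Assertions (b)–(e) and Lemma 2.2 have the following immediate consequences.

COROLLARY 2.4.

- (a) *$E\boxminus\varepsilon B\subset T_\varepsilon E\subset E+\varepsilon B$.*
- (b) *$E\boxminus F\subset T_\varepsilon E\boxminus T_\varepsilon F$.*
- (c) *If $E$ is doubly $\varepsilon$-regular, then $T_\varepsilon E=E$. If $E$ agrees with a doubly $\varepsilon$-regular set on $B(x,s+\varepsilon)$, then $T_\varepsilon E$ agrees with $E$ on $B(x,s)$.*

We shall construct $T:=T_1$ and set $T_\varepsilon E:=\varepsilon T(\varepsilon^{-1}E)$. We first fix the scales. Let $\theta_0:=1/10$ and, for $1\le k\le n$,
$$\theta_k:=\frac{\theta_{k-1}^4}{3000\,n},\qquad r_{k-1}:=\frac{\theta_k^2r_k}{10}.$$
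For $0\le k\le n$ put $\delta_k:=\theta_k^4r_k$. The ratio $\delta_0/r_n$ depends only on $n$, and we choose $r_n$ so that $100r_n^2=\delta_0$. Setting $\rho:=r_0$, we have $r_n\le10^{-6}$, $\delta_0=10^{-4}\rho$ and
$$\delta_{k-1}=300\,n\,\theta_k^3r_k,\qquad \sum_{k=1}^n(16r_k^2+\delta_k)\le\frac{\delta_0}{2}.\tag{1}$$
Thus the radii decrease, and the tolerances increase, as $k$ goes down from $n$ to $0$.

For $1\le k\le n$ and $F\subset X$ define
$$H_k(F):=\{y:\ d(y,\operatorname{co}(F\cap B(y,4r_k)))\le\delta_k\}.$$
Let $Z_k(F)$ be the set of points $z$ such that
$$d_F(z)\ge r_k\quad\text{and}\quad F\cap B(z,8r_k)\subset P+2\delta_kB\ \text{ for some $k$-plane $P$ through $z$}.$$
These are the admissible centers of erasers. The $k$-th round of repair is
$$\Phi_k(F):=\{y\in H_k(F):\ d_{Z_k(F)}(y)\ge r_k\}.$$
When $F$ grows, $H_k(F)$ grows and $Z_k(F)$ shrinks. Hence $\Phi_k$ is increasing, and clearly $F\subset\Phi_k(F)\subset H_k(F)$.

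The next definition combines the convexity defect of [2] with flatness in the sense of Jones [15].

DEFINITION 2.5. Let $0\le k\le n$. A set $F$ is *$k$-tame at $x$* if at least one of the following holds:

- (C) $d_F\le\delta_k$ on $\operatorname{co}(F\cap B(x,10r_k))$;
- (F) $F\cap B(x,10r_k)\subset P+\delta_kB$ for some $k$-plane $P$.

We shall use the following consequence of the variance identity. If $A$ lies in a ball of radius $s$, then
$$|w-z|^2\ge d_A(z)^2-s^2\qquad(w\in\operatorname{co}A,\ z\in X).\tag{2}$$

The next lemma is the heart of the proof. Its assumptions leave some slack, which will serve in section 5.

LEMMA 2.6. *Let $1\le k\le n$, and write $r,\delta,\theta$ for $r_k,\delta_k,\theta_k$. Let $F,F',Z\subset X$ and $A_s:=F\cap B(0,sr)$. Assume that:*

- (i) *$F\subset F'$;*
- (ii) *if $y\in F'$ and $|y|\le r/2$, then $d(y,\operatorname{co}A_6)\le2\delta$ and $d_Z(y)\ge r-\delta$;*
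- (iii) *if $y\in\operatorname{co}A_3$, $|y|\le r/2$ and $d_Z(y)\ge r+\delta$, then $y\in F'$;*
- (iv) *if $z\in Z$ and $|z|\le3r/2$, then $A_6\subset P'+3\delta B$ for some $k$-plane $P'$ through $z$;*
- (v) *if $|z|\le3r/2$, $d_F(z)\ge r+\delta$ and $A_{10}\subset P+\delta B$ for some $k$-plane $P$ through $z$, then $z\in Z$.*

*If $F$ is $k$-tame at $0$, then $F'$ is $(k-1)$-tame at $0$.*

PROOF. Set $\ell:=10r_{k-1}=\theta^2r$, so that $\ell^2=r\delta$. Let $S:=F'\cap B(0,\ell)$ and $C:=\operatorname{co}S$; we may assume $S\neq\emptyset$. By (ii),
$$d(\cdot,\operatorname{co}A_6)\le2\delta\quad\text{on }C.\tag{3}$$
If $F$ satisfies (C), then $d_{F'}\le d_F\le3\delta\le\delta_{k-1}$ on $C$, and we are done.

Suppose then that $A_{10}\subset P+\delta B$, where $P$ is a $k$-plane with direction $V$. Let $\pi$ be the orthogonal projection onto $P$ and let $K:=\pi(C)$. By (3), $d_P\le3\delta$ on $C$.

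Put $\gamma:=\theta^3r$. By John's theorem [3], a $k$-dimensional convex body contains an ellipsoid whose concentric dilate by the factor $k$ contains the body. Hence either $K$ lies within $n\gamma$ of a $(k-1)$-plane, or $K$ contains a $k$-dimensional disc of radius $\gamma$. In the first case $F'$ satisfies (F) at level $k-1$, since $n\gamma+3\delta\le\delta_{k-1}$. So we assume that $K$ contains such a disc, with center $o$, and we prove that $F'$ satisfies (C) at level $k-1$.

*Step 1: every $z\in Z$ with $|z|\le3r/2$ satisfies $d_P(z)\le r/2$.*

Let $P'$, with direction $V'$, be given by (iv). By (3), $d_{P'}\le5\delta$ on $C$, hence $d_{P'}\le8\delta$ on $K$. For a unit vector $v\in V$ the points $o\pm\gamma v$ belong to $K$, so that $d(v,V')\le8\delta/\gamma=8\theta$.

Since $\dim V=\dim V'$, the orthogonal projections $V\to V'$ and $V'\to V$ have the same singular values. Thus $d(v',V)\le8\theta|v'|$ for all $v'\in V'$. The projection $o'$ of $o$ onto $P'$ satisfies $|o-o'|\le8\delta$ and $|z-o'|\le|z-o|\le2r$. Therefore $d_P(z)\le8\delta+16\theta r\le r/2$.

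*Step 2: $d(\cdot,\operatorname{co}A_3)<10\delta$ on $C$.*

Let $y\in S$, and suppose that $d(\pi y,\pi(\operatorname{co}A_3))\ge6\delta$. Then some unit vector $v\in V$ satisfies $\langle\pi y-a,v\rangle\ge6\delta$ for all $a\in A_3$. (Any unit vector of $V$ will do if $A_3$ is empty.) The point
$$z:=\pi y+(r-5\delta)v\in P$$
has norm at most $3r/2$. It is at distance at least $r+\delta$ from $A_3$, and at least $3r/2$ from $F\setminus A_3$. By (v), $z\in Z$. But $|y-z|\le r-2\delta$, which contradicts (ii).

Hence $d(y,\operatorname{co}A_3)<3\delta+6\delta+\delta$. The estimate extends to $C$ by convexity.

*Step 3: $d_{F'}\le\delta_{k-1}$ on $C$.*

Let $m\in C$. Choose $\hat o\in C$ with $\pi\hat o=o$, and set
$$m_1:=m+100\theta(\hat o-m),\qquad q:=\pi m_1 .$$
By convexity, $K$ contains the disc of $P$ with center $q$ and radius $100\theta\gamma=100\delta$. Step 2 provides $y\in\operatorname{co}A_3$ with $|y-m_1|\le10\delta$. Then $|y|\le\ell+10\delta$ and
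$$|y-m|\le200\theta\ell+10\delta\le\delta_{k-1}.$$
By (iii), it remains to show that $d_Z(y)\ge r+\delta$.

Suppose that $|z-y|<r+\delta$ for some $z\in Z$. Then $|z|\le3r/2$ and $|z-q|\le r+14\delta$. By (ii), $d_S(z)\ge r-\delta$. So (2) gives $d_C(z)^2\ge(r-\delta)^2-r\delta\ge(r-2\delta)^2$, whence
$$d_K(z)\ge r-5\delta .\tag{4}$$
By (4) and Step 1, $h:=|q-\pi z|\ge r/2$. Move $q$ towards $\pi z$ by the distance $100\delta$. The resulting point $q'$ belongs to $K$, and
$$|q'-z|^2=|q-z|^2-200\delta h+10^4\delta^2\le(r+14\delta)^2-100r\delta+10^4\delta^2<(r-5\delta)^2 .$$
This contradicts (4).

PROPOSITION 2.7. *Given any $F_n\subset X$, let $F_{k-1}:=\Phi_k(F_k)$ for $k=n,\dots,1$. Then, for every $x\in X$,*
$$d_{F_0}\le2\delta_0\quad\text{on }\operatorname{co}(F_0\cap B(x,10\rho)).$$

PROOF. We may take $x=0$. The sets $F:=F_k$, $F':=F_{k-1}$ and $Z:=Z_k(F_k)$ satisfy (i)–(v). This follows from the definitions, because for $|y|\le r/2$ and $|z|\le3r/2$,
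$$B(0,3r)\subset B(y,4r)\subset B(0,6r)\subset B(z,8r)\subset B(0,10r).$$
Every set is $n$-tame, so $F_0$ is $0$-tame by Lemma 2.6. In case (C) we are done. In case (F), the set $F_0\cap B(0,10\rho)$ has diameter at most $2\delta_0$.

The nearly convex set $F_0$ can now be smoothed by a double offset. This last step adapts the arguments of [4] and [7].

PROOF OF THEOREM 2.3. Given $E$, let
$$F_n:=\{x:d_{X\setminus E}(x)\ge\rho\},$$
and let $F_0$ be as in Proposition 2.7. With $a:=2\rho-\delta_0$, define
$$G:=\operatorname{cl}(F_0)\cup\{d_{F_n}\le\delta_0\},\qquad N:=\{d_G\ge a\},\qquad TE:=\{d_N\ge\rho\}.\tag{5}$$
We take $c_n:=\rho/2$.

Assertions (b) and (c) are clear. Whether $y\in\Phi_k(F)$ depends only on $F\cap B(y,9r_k)$, and the other operations have ranges at most $2\rho$. These ranges add up to less than $1$, which proves (d).

(a) We have $F_0\subset G\subset\{d_{F_0}\le\delta_0\}$. So Proposition 2.7 gives, for every $p$,
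$$d_G\le4\delta_0\quad\text{on }\operatorname{co}(G\cap B(p,2\rho)).\tag{6}$$
Let $x$ be a boundary point of $TE$, let $p$ be a nearest point to $x$ in $N$, and let $\xi:=x-p$. Then $|\xi|=\rho$ and $d_G(p)=a$. The set
$$Y:=\{y:\ |y|=a,\ p+y\in G\}$$
is compact and nonempty. By (6), every $w\in\operatorname{co}Y$ satisfies $|w|\ge a-4\delta_0=2\rho-5\delta_0$.

The ray $\mathbf R_+\xi$ meets $\operatorname{co}Y$. Otherwise, separation would give a vector $v$ with $\langle v,\xi\rangle>0$ and $\langle v,y\rangle<0$ for all $y\in Y$. The derivative of $d_G$ at $p$ in the direction $v$ is $a^{-1}\min_{y\in Y}\langle-v,y\rangle>0$. For small $t>0$, the point $p+tv$ would then lie in $N$ and be closer to $x$ than $p$.

Let $w\in\mathbf R_+\xi\cap\operatorname{co}Y$. If $p+v\in N$ and $y\in Y$, then $|v-y|\ge|y|$, that is, $|v|^2\ge2\langle v,y\rangle$. By averaging, $|v|^2\ge2\langle v,w\rangle$. Thus $N$ misses $U(p+w,|w|)$, which contains $U(p+\frac32\xi,\frac32\rho)$. Consequently
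$$B(x+\tfrac12\xi,\tfrac12\rho)\subset TE .$$
On the other side, $U(x-\frac12\xi,\frac12\rho)\subset U(p,\rho)$ misses $TE$. Lemma 2.2 applies.

(e) If $U(p,1)\subset E$, then $F_n\supset B(p,1-\rho)$ and $G\supset B(p,1-\rho+\delta_0)$. Hence $N$ misses $U(p,1+\rho)$, and $TE\supset B(p,1)$.

If $E$ misses $U(p,1)$, then $F_n$ misses $U(p,1+\rho)$. By (2), whenever $F$ misses $U(p,R)$ with $R\ge1$, the set $H_k(F)$ misses $U(p,R-16r_k^2-\delta_k)$. In view of (1), $G$ misses $U(p,1+\rho-\delta_0)$. Hence $N\supset B(p,1-\rho)$, and $TE$ misses $U(p,1)$.

(f) Here $F_n=E\boxminus\rho B$ is closed and convex. The map $H_k$ sends subsets of a closed convex set $D$ into $D+\delta_kB$. By (1), $G=F_n+\delta_0B$. Therefore $N=\{d_{F_n}\ge2\rho\}$ and $TE=F_n+\rho B=E_\rho$.

REMARK. For $n\geq 2$, the class $C^{1,1}$ cannot be replaced by $C^2$ in the presence of (e), since the convex hull of two distinct $\varepsilon$-balls must be kept.

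Nor can one require, even in the plane, that $T_\varepsilon$ commute with $E\mapsto\operatorname{cl}(X\setminus E)$. A quarter turn $R$ maps $E:=\{x_1x_2\ge0\}$ onto $\operatorname{cl}(X\setminus E)$. The origin would then be a boundary point of $T_\varepsilon E$ whose normal satisfies $R\nu=-\nu$.

## 3. Regularization of functions

The process can be applied to the epigraph of a function or to its level sets. Neither approach needs a growth or continuity assumption.

PROPOSITION 3.1. *For every $f:\mathbf R^n\to\overline{\mathbf R}$, the set $T_\varepsilon(\operatorname{epi}f)$ is the epigraph of a lower semicontinuous function $T_\varepsilon f$, and it is doubly $c_{n+1}\varepsilon$-regular. Moreover:*

- (a) *the map $f\mapsto T_\varepsilon f$ is increasing, and commutes with isometries of $\mathbf R^n$ and with the addition of constants;*
- (b) *if $f(\cdot+h)\le f+\omega$ for some $h\in\mathbf R^n$ and $\omega\in\mathbf R$, then $T_\varepsilon f$ satisfies the same inequality;*
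- (c) *$T_\varepsilon f=f$ if $\operatorname{epi}f$ is doubly $\varepsilon$-regular;*
- (d) *if $f$ is convex and lower semicontinuous, then $T_\varepsilon f$ is the erasement $f_{2c_{n+1}\varepsilon}$ of* [17].

PROOF. By Corollary 2.4 (b), every translation which maps $\operatorname{epi}f$ into itself does the same for $T_\varepsilon(\operatorname{epi}f)$. Vertical translations show that this closed set is an epigraph, and the translation by $(h,\omega)$ gives (b). The rest follows from Theorem 2.3 and Corollary 2.4 (c).

Superposing level sets, as is customary for increasing operators [18], we obtain an approximation with no exceptional level.

THEOREM 3.2. *For $f:\mathbf R^n\to\overline{\mathbf R}$ let*
$$\Lambda_\varepsilon f(x):=\sup\{t\in\mathbf R:\ x\in T_\varepsilon[f\ge t]\}.$$
*Then $[\Lambda_\varepsilon f\ge t]$ is doubly $c_n\varepsilon$-regular for every $t\in\mathbf R$, and*
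$$\inf_{B(x,\varepsilon)}f\le\Lambda_\varepsilon f(x)\le\sup_{B(x,\varepsilon)}f .$$
*The operator $\Lambda_\varepsilon$ is increasing, and commutes with isometries of $\mathbf R^n$ and with increasing homeomorphisms of $\mathbf R$. If $f$ is real-valued and $L$-Lipschitzian, so is $\Lambda_\varepsilon f$, and $|\Lambda_\varepsilon f-f|\le L\varepsilon$.*

PROOF. The set $M:=[\Lambda_\varepsilon f\ge t]$ is the intersection of the decreasing sequence $M_j:=T_\varepsilon[f\ge t-1/j]$. A point $x\in M$ lies in a ball of radius $c_n\varepsilon$ contained in $M_j$, for each $j$. A limit of these balls contains $x$ and lies in $M$. Also $X\setminus M=\bigcup_j(X\setminus M_j)$ is a union of open balls of that radius. Thus $M$ is doubly $c_n\varepsilon$-regular.

The two inequalities follow from Theorem 2.3 (e), and the formal properties from Theorem 2.3 (b), (c). The last assertion is obtained by applying $\Lambda_\varepsilon$ to the inequality $f(\cdot+h)\le f+L|h|$.

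## 4. An algebraic point of view

Erasement obeys the law $(E_\varepsilon)_{\varepsilon'}=E_{\varepsilon\vee\varepsilon'}$ [17, Cor. 2.11]; in particular it is idempotent. We recover this law by lattice arguments in the spirit of the theory of morphological filters [18]. They rest on Tarski's theorem [19]: the fixed points of an increasing self-map of a complete lattice form a complete lattice. We do not claim that the operators so obtained are local.

THEOREM 4.1. *There are increasing operators $\Psi_\varepsilon$ $(\varepsilon>0)$ on the closed subsets of $\mathbf R^n$ which commute with isometries, satisfy Theorem 2.3* (e), *take doubly $c_n^2\varepsilon$-regular values, and verify*
$$\Psi_\varepsilon\circ\Psi_{\varepsilon'}=\Psi_{\varepsilon\vee\varepsilon'} .$$

PROOF. For $j\in\mathbf Z$ let $\varepsilon_j:=c_n^j$, and let $\mathcal L_j$ be the complete lattice of closed sets fixed by $T_{\varepsilon_j}$. It contains all doubly $\varepsilon_j$-regular sets, and its members are doubly $\varepsilon_{j+1}$-regular. Hence $\mathcal L_j\subset\mathcal L_{j+1}$. Let $\Pi_jE$ be the supremum in $\mathcal L_j$ of the members contained in $E$. This is an increasing retraction onto $\mathcal L_j$.

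By Tarski's theorem again, the sequences $(M_j)_{j\in\mathbf Z}$ of closed sets satisfying $M_j=\Pi_jM_{j+1}$ for all $j$ form a complete lattice $\mathcal C$. For $M\in\mathcal L:=\bigcup_j\mathcal L_j$, let $\iota(M)$ be the unique member of $\mathcal C$ which equals $M$ for large $j$. The map $\iota$ is increasing, and $\iota(M)_j=M$ whenever $M\in\mathcal L_j$.

Let $(S_jE)_j$ be the supremum in $\mathcal C$ of $\{\iota(M):M\in\mathcal L,\ M\subset E\}$. Each $S_j$ is increasing, commutes with isometries and takes its values in $\mathcal L_j$. Moreover $S_jM=\iota(M)_j$ for $M\in\mathcal L$.

Take $M:=S_kE$. For $j\ge k$ we get $S_jS_kE=S_kE$. For $j\le k$ we get $S_jS_kE=S_jE$, since two members of $\mathcal C$ which agree at $k$ agree at all smaller indices.

Set $\Psi_\varepsilon:=S_j$ for $\varepsilon_j\le\varepsilon<\varepsilon_{j-1}$. This operator fixes the closed $\varepsilon$-balls and the complements of the open ones, which gives (e).

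### Convergence results

Convergence of normals, in the spirit of [4] and [13], follows from the formal properties of the process. Recall that $E$ is *solid* if $E=\operatorname{cl}(\operatorname{int}E)$.

PROPOSITION 4.2. *Let $E\subset\mathbf R^n$ be closed.*

- (a) *If $E$ is solid, then $T_\varepsilon E\to E$ in the Painlevé–Kuratowski sense as $\varepsilon\to0_+$.*
- (b) *Let $E$ be epi-Lipschitzian at $x$. Let $\varepsilon_i\to0_+$, and let $\nu_i$ be the outer unit normal to $T_{\varepsilon_i}E$ at a boundary point $x_i$, with $x_i\to x$. Then every cluster point of $(\nu_i)$ belongs to the Clarke normal cone to $E$ at $x$.*

PROOF. Assertion (a) follows from Corollary 2.4 (a).

For (b), the Clarke tangent cone at $x$ has a nonempty interior, which consists of hypertangent vectors [10]. For such a vector $v$ there is $\eta>0$ such that $E':=E\cap B(x,\eta)$ satisfies $E'+tv\subset E$ for $0\le t\le\eta$. By locality, $x_i\in T_{\varepsilon_i}E'$ for large $i$. Corollary 2.4 (b) then gives $x_i+tv\in T_{\varepsilon_i}E$ for $0\le t\le\eta$. Hence $\langle\nu_i,v\rangle\le0$, and we pass to the limit.

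## 5. Generalizations and comparisons with other regularization processes

The construction survives in the presence of curvature, with no assumption on the injectivity radius.

THEOREM 5.1. *For every $n$ there is $c_n'>0$ with the following property. On each complete Riemannian $n$-manifold $\mathcal M$ without boundary whose sectional curvatures lie in $[-1,1]$, and for each $\varepsilon\in(0,1]$, there is an operator $T_\varepsilon$ from subsets to closed subsets of $\mathcal M$ such that:*

- (a) *every boundary point of $T_\varepsilon E$ is the midpoint of a minimizing geodesic $[x^-,x^+]$ of length $2c_n'\varepsilon$, with $B(x^-,c_n'\varepsilon)\subset T_\varepsilon E$ and $U(x^+,c_n'\varepsilon)\cap T_\varepsilon E=\emptyset$;*
- (b) *assertions* (b), (d), (e) *of Theorem 2.3 hold;*
- (c) *these operators commute with isometries and with preimages under Riemannian coverings.*

PROOF. Take $\sqrt\kappa\,\varepsilon$ as the unit of length, where $\kappa\in(0,1)$ is small and depends only on $n$. The curvatures are now bounded by $\kappa$ in absolute value. It suffices to construct $T=T_1$ in this metric, with radius $\rho/2$ in (a), since (d) and (e) of Theorem 2.3 pass to larger radii.

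For $F\subset\mathcal M$ let $F^x:=\exp_x^{-1}(F)$, a subset of the tangent space at $x$. Note that $d_F(x)=d_{F^x}(0)$. Define
$$H_k(F):=\{y:0\in H_k(F^y)\},\qquad Z_k(F):=\{z:0\in Z_k(F^z)\}.$$
Then define $\Phi_k$, $F_k$, $G$, $N$ and $TE$ by the formulas of section 2, using the Riemannian distance. Monotonicity, locality and (c) are clear.

We need two standard comparison facts [8]. Put $\eta:=\delta_n$. By Rauch's theorem, on the ball of radius $10$ the metric pulled back by $\exp_x$ lies between the metrics of constant curvatures $\kappa$ and $-\kappa$ in normal coordinates. In particular, short paths lift with lengths almost preserved.

First, let $|u|\le1$ and $y:=\exp_xu$. Let $P_t$ be parallel transport along $\gamma(t):=\exp_x(tu)$, and let $I(v):=P_1(v-u)$. Then for every $F$:

(R1) *each point of $I(F^x)\cap B(0,1)$ is within $\eta$ of a point of $F^y$, and each point of $F^y\cap B(0,1)$ is within $\eta$ of a point of $I(F^x)$.*

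Indeed, for $|v-u|\le1$ the path $t\mapsto\exp_{\gamma(t)}P_t(v-tu)$ joins $\exp_xv$ to $\exp_yI(v)$. Its velocity is the value at time $1$ of a Jacobi field with initial data $P_tu$, $-P_tu$, so its length is $O(\kappa)$. Lifting this path by $\exp_y$ or by $\exp_x$ gives (R1).

Second, the laws of cosines in the two models show that the distance $\tilde d$ of the metric pulled back by $\exp_p$ satisfies
$$\tilde d(v,w)^2=|v-w|^2+O(\kappa|v|^2|w|^2)\qquad(|v|,|w|\le4).\tag{7}$$
Since $U(w,|w|)=\{v:|v|^2<2\langle v,w\rangle\}$, it follows that, for $\lambda:=9/10$ and $0<|w|\le1$:

(R2) *$\exp_pU(\lambda w,\lambda|w|)\subset U(\exp_pw,|w|)$ and $U(\exp_p(\lambda w),\lambda|w|)\subset\exp_pU(w,|w|)$.*

Fix $x\in\mathcal M$. By (R1), the sets $F_k^x$, $F_{k-1}^x$ and $Z_k(F_k)^x$ satisfy assumptions (i)–(v) of Lemma 2.6. Indeed, passing from one tangent space to another changes the radii and tolerances in the definitions of $H_k$ and $Z_k$ by at most $\eta\le\delta_k$, and (ii)–(v) allow for this error. Hence $F_0^x$ is $0$-tame at $0$, for every $x$. Lifting short paths, we deduce the analogue of (6):
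$$d_{G^p}\le4\delta_0\quad\text{on }\operatorname{co}(G^p\cap B(0,2\rho))\qquad(p\in\mathcal M).$$

Now let $x$ be a boundary point of $TE$. Let $p$ be a nearest point in $N$, and write $x=\exp_p\xi$ with $|\xi|=\rho$. Put $Y:=\{y\in G^p:|y|=a\}$. The first variation formula and the separation argument of section 2 give $w\in\mathbf R_+\xi\cap\operatorname{co}Y$, with $|w|\ge2\rho-5\delta_0$.

For $y\in Y$, the ball $U(\exp_py,a)$ misses $N$. By (R2), every $v\in N^p$ satisfies $|v|^2\ge2\lambda\langle v,y\rangle$. Averaging, we see that $N^p$ misses $U(\lambda w,\lambda|w|)$. By (R2) again, $N$ misses $U(\exp_p(\lambda^2w),\lambda^2|w|)$. Since $\lambda^2|w|\ge3\rho/2$, assertion (a) holds with
$$x^-:=\exp_p(\tfrac32\xi),\qquad x^+:=\exp_p(\tfrac12\xi).$$
The geodesic is minimizing because $p\in N$ forces $d(p,x^-)\ge3\rho/2$.

Finally, the proof of Theorem 2.3 (e) uses only distances, except for the estimate on $H_k$. Suppose that $F$ misses $U(p,R)$ with $1+\eta\le R\le2$, and that $y\in H_k(F)\cap U(p,R)$. Write $p=\exp_yu$ with $|u|=d(y,p)$. By (7), $F^y$ misses $U(u,R-\eta)$. So the Euclidean estimate gives $|u|\ge R-\eta-16r_k^2-\delta_k$. The additional loss over all rounds is $n\eta\le\delta_0/2$, for which (1) leaves room.

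We turn to the role of the dimension. The obstruction comes from periodic sets.

LEMMA 5.2. *Let $\|\cdot\|$ be a norm on $\mathbf R^n$ with $|\cdot|\le\|\cdot\|\le(1+\eta)|\cdot|$, where $\eta:=1/20000$. A nonempty set $M$ which is doubly $c$-regular for this norm and invariant under $(c/100)\mathbf Z^n$ is the whole space.*

PROOF. We may assume $c=100$. Put $c':=c/(1+\eta)$, so that $c^2-c'^2\le1$. The symbols $B$, $U$ and $d_M$ refer to the Euclidean norm. We claim that
$$d_M\le1\quad\text{on }\operatorname{co}(M\cap B(x,3))\qquad(x\in\mathbf R^n).\tag{8}$$
Let $m\notin M$ belong to this convex hull. There is a boundary point $p$ of $M$ with $|m-p|\le6$. As in Lemma 2.2, $p$ lies in a closed $\|\cdot\|$-ball of radius $c$ contained in $M$, and in another one whose interior misses $M$. Call their centers $a$ and $b$. Then
$$B(a,c')\subset M,\qquad U(b,c')\cap M=\emptyset,\qquad 2c'\le|a-b|\le2c .$$
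The midpoint $o$ of $[a,b]$ satisfies $|p-o|^2\le c^2-c'^2\le1$, so that $|m-o|\le7$. By (2), $|m-b|^2\ge c'^2-9$. Hence
$$|m-a|^2=2|m-o|^2+\tfrac12|a-b|^2-|m-b|^2\le c'^2+109\le(c'+1)^2,$$
which proves (8).

When $d_M(x)<3$, let $\sigma(x)$ be the barycenter of $M$ for the density $(3-|x-\cdot|)_+$. It is well defined because $M$ is solid, and it depends continuously on $x$. Moreover $|\sigma(x)-x|\le3$, and $d_M(\sigma(x))\le1$ by (8).

Choose $\varphi_0\in M$ and define, for $t\in\mathbf R^n$,
$$\varphi_j(t):=\sigma(\varphi_{j-1}(t)+t_je_j)\qquad(j=1,\dots,n).$$
By periodicity, the argument of $\sigma$ is always within $3/2$ of $M$. The map $\varphi_n$ is continuous and $\varphi_n(t)-t$ is bounded. So $\varphi_n$ is onto, by Brouwer's theorem. Thus $d_M\le1$ everywhere, and the complement of $M$ contains no ball of radius $c'$. It is therefore empty.

THEOREM 5.3. *Let $X$ be a normed space and let $c>0$. Suppose that a map $T$ on the closed subsets of $X$ commutes with translations, takes doubly $c$-regular values, and satisfies*
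$$E\boxminus B\subset TE\subset\operatorname{cl}(E+B).$$
*Then $X$ is finite dimensional. If $X$ is the Euclidean space $\mathbf R^n$, then $c\le400/\sqrt n$.*

PROOF. Suppose that $X$ has a quotient $Y=(\mathbf R^n,\|\cdot\|)$ as in Lemma 5.2, with quotient map $Q$. Let
$$\Gamma:=(c/100)\mathbf Z^n,\qquad E:=Q^{-1}(\Gamma+B_Y).$$
The set $TE$ contains $0$ and is invariant under $Q^{-1}(\Gamma)$. Hence $TE=Q^{-1}(M)$, where $M$ is closed, nonempty, $\Gamma$-invariant and contained in $\Gamma+2B_Y$. Since $Q$ maps open balls onto open balls of the same radius, $M$ is doubly $c$-regular.

By Lemma 5.2, $M=Y$. Considering the center of a cell of $\Gamma$, we get $c\sqrt n/200\le2$.

If $X$ is infinite dimensional, Dvoretzky's theorem [3] provides almost Euclidean subspaces of $X^*$ of every finite dimension. By duality, $X$ has such a quotient $Y$ for every $n$, which is a contradiction.

Together with Theorem 2.3, this shows that a normed space admits a translation invariant two-sided regularization, for some equivalent norm, if and only if it is finite dimensional. Our construction only gives $c_n\ge(2n)^{-C4^n}$ with an absolute constant $C$. We do not know whether $c_n$ can be taken to decrease polynomially.

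Let us finally compare our process with earlier ones.

For a fixed set, Cheeger and Gromov [9] obtain a smooth neighborhood by means of a quantitative Sard theorem, together with a bound for the area of its boundary. Invariance under the local symmetries of a collapsed manifold requires further arguments (see [14, Appendix A]). Theorem 5.1 gives only a rolling ball condition, but it does so by one local rule which serves all sets, preserves inclusions and keeps smooth parts.

One might hope to obtain an increasing process by taking a smallest smooth superset. However, a set need not have a hull of prescribed reach [12]. The lattices $\mathcal L_j$ of section 4 are a substitute: they contain all doubly $\varepsilon_j$-regular sets, consist of uniformly smooth sets, and admit arbitrary suprema and infima.

Perimeter minimization with a fidelity term also respects large balls on both sides [20]. But the region bounded by the Simons cone in $\mathbf R^8$ minimizes perimeter [5], and so it remains a minimizer for its own data. Theorem 2.3 shows that this restriction on the dimension belongs to the perimeter. It is not imposed by monotonicity and symmetry.
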